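# Nearly Maximally Predictive Features Under Model Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a known hidden Markov generator, Marzen and Crutchfield bounded the cost of features with predictive distortion $d$ by the fractal dimensions of the mixed states. We ask whether this saving over Markov features survives when one feature map must serve an arbitrarily small open set of generators. We prove two converses for nondegenerate generators with positive transition probabilities. The first concerns features that look back $d^{-o(1)}$ steps. If the emissions are uncertain and the hidden chain has two states or positive $2\times2$ minors, context trees are optimal, and we find the exact exponents of both coding cost and feature number. The second concerns arbitrary finite-state machines, including those that learn the generator. They must pay for the mixed state together with a parameter gradient. For two-state chains with Birkhoff coefficient below $1/2$ and uncertain emissions, this again makes context trees optimal in coding cost. The exponents can be arbitrarily large even when the mixed states have dimension at most one.

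---

A predictive model has two parts: a feature map that decides what to keep from the past, and a readout that turns features into forecasts. The feature map is often fixed before the process is known. Bayesian Structural Inference, for instance, starts from a list of $\epsilon$-machine topologies and then fits their transition probabilities [2]. The features must then work across a range of processes.

For one known hidden Markov model (HMM), Marzen and Crutchfield [1] compared Markov features, which memorize recent symbols, with features that coarse-grain the mixed state $Y$. At predictive distortion $d$, their bounds on the number of features and on the coding cost are

$$|\mathcal F|\lesssim d^{-\min(h_0/\lambda,\ \dim_0Y)},\qquad H[R]\lesssim\min(h_\mu/\lambda,\ \dim_1Y)\log\frac1d. \tag{1}$$

Here $h_0$ and $h_\mu$ are the topological and Shannon entropy rates, and $\lambda$ is the convergence rate of the entropy-rate estimates. With $n$ hidden states the box-counting and information dimensions are at most $n-1$, whereas the Markov terms are unbounded.

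Jurgens and Crutchfield [3, 4] later related $\dim_1Y$ to overlaps, in which different pasts lead to nearly the same mixed state. Feng and Meng [5] gave constructions and converses for recursively updated features. These works take the generator as known. Results on predicting unknown HMMs [6, 7] concern window length and sample size rather than the number of features.

Here we show that the dimension terms in Eq. (1) cannot in general be attained uniformly over an open set of generators, however small. Overlaps move when the parameters move, so pasts that can be merged for one generator must be kept apart for its neighbors. In the cases that we solve exactly, the true cost is a sharpened form of the Markov term.

### Background

A generator has $n\ge2$ hidden states, an alphabet $\mathcal A$ of $m\ge2$ symbols, and matrices $T^x_{ij}=\Pr(X_t=x,G_{t+1}=j\mid G_t=i)$. For a word $w$, written oldest symbol first, let $P(w)$ be its stationary probability and $T_w$ the product of its matrices. The word acts on the probability simplex $\Delta$ by $f_w(y)=yT_w/(yT_w\mathbf 1)$. Write $Y(w)$ for the image of the uniform vector. The mixed state is $Y=\Pr(G_0\mid X_{:0})$. Logarithms are natural.

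A *family* is an affine map $\theta\mapsto(T^x_\theta)$ from an open convex set $\Omega\subset\mathbb R^k$ to generators **with all entries positive**. Throughout, $\theta_0\in\Omega$ is **nondegenerate**: its matrices $T^x$ are invertible, and the $n$ laws $\Pr(X_{0:}\mid G_0=i)$ are linearly independent.

A family is *separating* if the sets $f_x(\Delta)$, $x\in\mathcal A$, are pairwise disjoint at some $\theta^*\in\Omega$, which may be far from $\theta_0$. An example is the *emission family* of a known positive chain $M$,

$$T^x=M\operatorname{diag}(e_1(x),\dots,e_n(x)),$$

whose parameters are the emission laws $e_i$ (App. B). The family of all positive generators is therefore separating too. Call a family *ordered* if it is separating with $n=2$, or if it is the emission family of a chain whose $2\times2$ minors are all positive.

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $T_w$, and put $\rho(w)=\sigma_2/\sigma_1$ and $\rho_*(w)=\sigma_n/\sigma_1$. The slowest and fastest forgetting rates are

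$$\chi=-\lim_{j}\tfrac1j\,\mathbb E\log\rho(X_{0:j}),\qquad \chi_*=-\lim_j\tfrac1j\,\mathbb E\log\rho_*(X_{0:j}).$$

These rates and $h_\mu$ are evaluated at $\theta_0$. They satisfy $0<\chi\le\chi_*<\infty$. For $n=2$, $\rho(w)$ is comparable to $|\det T_w|/P(w)^2$, so

$$\chi=\chi_*=-\mathbb E\log|\det T^{X_0}|-2h_\mu. \tag{2}$$

### Results

Let $\Theta$ be uniform on a cube $U\subset\Omega$ of positive volume. The distortion of a feature $R$ with finite alphabet $\mathcal F$ is

$$I[X_{:0};X_{0:}\mid R,\Theta].$$

This is the distortion of Ref. [1] averaged over $U$. The readout knows the generator exactly, and only the feature map is shared. Our lower bounds hold a fortiori if the distortion must be small for every $\theta\in U$.

### Window Features

A *window feature with look-back $L\ge1$* is a possibly randomized function of $X_{-L:0}$ that does not depend on $\theta$. Some limit on look-back is needed, since the infinite past identifies the process. A *context tree* [8] is the special case that stores the shortest suffix of the past satisfying a stopping rule.

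For an ordered family, define $q\in(0,1)$ and $s$ at $\theta_0$ by

$$\lim_{j\to\infty}\frac1j\log\sum_{|w|=j}\big(P(w)\rho(w)^2\big)^q=0,\qquad s=\frac q{1-q}. \tag{3}$$

**Theorem 1.** *Let the family be separating and let $\eta>0$. There are a neighborhood $U_0$ of $\theta_0$ and a constant $B$ such that the following hold for every cube $U\subset U_0$ and all $d$ below a threshold depending on $U$.*

*(a) Every window feature with look-back $L$ and distortion at most $d$ satisfies*

$$H[R]\ge H[R\mid\Theta]\ge\Big(\frac{h_\mu}{2\chi_*}-\eta\Big)\log\frac1d-B\log L.$$

*(b) Some context tree of depth $O(\log\frac1d)$ has distortion at most $d$ for every $\theta\in U$, can be updated recursively, and satisfies*

$$H[R]\le\Big(\frac{h_\mu}{2\chi}+\eta\Big)\log\frac1d.$$

*(c) If the family is ordered, (a) holds with $\chi$ in place of $\chi_*$. Moreover, every feature as in (a) has $|\mathcal F|\ge L^{-B}d^{-(s-\eta)}$, and some context tree of depth $O(\log\frac1d)$ has distortion at most $d$ with $|\mathcal F|\le d^{-(s+\eta)}$.*

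Thus, for ordered families and $L=d^{-o(1)}$, the exact exponents are $h_\mu/2\chi$ and $s$, as first $d\to0$ and then $U$ shrinks to $\theta_0$. These have the form that quantization theory gives for fractal measures *without* overlaps [9]. Here they hold however much the mixed states overlap.

The reason is analyticity. If two pasts end in different symbols, the difference of their mixed states is a bounded analytic function of $\theta$ that is not small at $\theta^*$. It therefore cannot be very small on most of $U$. The same principle is familiar for power series with bounded coefficients [10].

### Finite-State Features

A recursive memory has unlimited look-back and can learn $\theta$, but it must store what it learns. A *topology* is a finite set $\mathcal F$ with a possibly randomized update $(R_t,X_t)\mapsto R_{t+1}$ that does not depend on $\theta$.

For each $\theta$ we allow any stationary law of the Markov chain $(G_t,R_t)$, chosen measurably, and set $R=R_0$. This covers the time-averaged behavior of a learning machine. It also covers a library of topologies from which the best is selected for each $\theta$, by taking their disjoint union. The cost is $H[R]\le\log|\mathcal F|$.

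Define the *tangent mixed state*

$$J=(Y,\nabla_\theta Y^1)\in\mathbb R^{n+k},$$

where $Y^1$ is the first coordinate of $Y$ and the derivative is taken with the past held fixed. Filter derivatives are standard in parameter estimation [11, 12]. Here they determine a memory cost. Let $[J]_\varepsilon$ be the grid cube of side $\varepsilon$ containing $J$.

**Theorem 2.** *For any family and any cube $U$ in a small enough neighborhood of $\theta_0$, every topology with distortion at most $d$ satisfies*

$$H[R]\ge H\big[[J]_{\sqrt d}\,\big|\,\Theta\big]-O\big(\log\log\tfrac1d\big)$$

*as $d\to0$. The implied constant does not depend on the topology.*

By Fatou's lemma, the coefficient of $\log(1/d)$ is at least half the average lower information dimension of $J$. The proof shows that a nat stored about the generator buys at most one nat of savings on $J$. In the following case the bound is sharp.

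**Theorem 3.** *Take the emission family of a two-state chain with*

$$\frac19<\frac{M_{11}M_{22}}{M_{12}M_{21}}<9,$$

*that is, with Birkhoff coefficient below $1/2$. For every $\eta>0$ there is a neighborhood $U_0$ of $\theta_0$ such that, for every cube $U\subset U_0$ and all small enough $d$, every topology with distortion at most $d$ satisfies*

$$\log|\mathcal F|\ge H[R]\ge\Big(\frac{h_\mu}{2\chi}-\eta\Big)\log\frac1d.$$

The context tree of Theorem 1(b) is a topology, so this coding cost is optimal.

### Resource-Prediction Tradeoff

For a known generator, round the mixed state after each update to a grid of mesh $c\sqrt d$. The updates contract Hilbert's projective metric, so the total error stays $O(\sqrt d)$; see Ref. [5]. By Eq. (A4) below, $O(d^{-(n-1)/2})$ states then suffice. We compare two examples with this baseline.

*Two states.* Let the hidden chain flip with probability $0.3$, so Theorem 3 applies. As two distinct emission laws approach the uniform law, Eq. (2) gives

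$$\frac{h_\mu}{2\chi}\to\frac{\log m}{2\log 2.5},$$

which is unbounded in $m$. For $m=256$ and nearly uniform emissions, each generator alone needs $O(d^{-1/2})$ states. A topology serving a small neighborhood needs at least $d^{-3}$.

*Mess3.* This three-state process of Ref. [1] moves to each other state with probability $p$. It emits the new state's label with probability $\alpha$ and each other label with probability $(1-\alpha)/2$. Fix $\alpha=0.35$ and let only $p$ be uncertain, near $0.01$. This family is separating, with $\theta^*$ at $p=1/3$. The emission entropy gives $h_\mu>1.097$, and the condition numbers of the $T^x$ give

$$\chi_*\le\log\frac{2\alpha}{(1-\alpha)(1-3p)}<0.105.$$

Window features with $L=d^{-o(1)}$ therefore cost more than $5\log(1/d)$, although $\dim_1Y\le2$.

The hypothesis on $M$ in Theorem 3 cannot be dropped entirely. A library of rounded filters, one for each point of a $c\sqrt d$-net of $U$, has $O(d^{-(k+n-1)/2})$ states, and the parameter mismatch adds only $O(\sqrt d)$ to the error. For a slowly switching two-state chain with nearly uniform binary emissions, this exponent is $3/2$, while $h_\mu/2\chi$ is arbitrarily large.

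### Conclusion

The advantage of mixed-state features depends on precise knowledge of the generator. In ordered families, any fixed uncertainty removes their advantage in exponent over context trees, for features with subpolynomial look-back. Under the hypotheses of Theorem 3, neither learning nor a library of topologies restores it.

We have not closed the gap between $\chi$ and $\chi_*$ for families that are not ordered, or found the exact cost of topologies outside Theorem 3. Generators with forbidden transitions, such as the Simple Nonunifilar Source, are also not covered.

---

# Supplementary Materials

Constants $c,C>0$ do not depend on words, features, $d$, or $L$, and are uniform over the compact parameter sets in use. The symbol $\asymp$ means equality up to such factors. We take $U_0$ compact and shrink it as needed. Errors of order $\eta$ are absorbed by renaming $\eta$.

## A. Products of positive matrices

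Changing the first or last state of a hidden path changes its weight by a bounded factor. The logarithm of that weight is $C|w|$-Lipschitz in $\theta$. Hence, for nonempty $w$,

$$(T_w)_{ij}\asymp\sigma_1(T_w)\asymp P_\theta(w),\qquad\|\nabla_\theta\log P_\theta(w)\|\le C|w|. \tag{A1}$$

Let $\Lambda_w$ be the matrix of $2\times2$ minors of $T_w$. Then $\Lambda_{vw}=\Lambda_v\Lambda_w$ and $\|\Lambda_w\|=\sigma_1\sigma_2$. Since $\|y\wedge y'\|\asymp\|y-y'\|$ on $\Delta$,

$$\|f_w(y)-f_w(y')\|\asymp\|(y\wedge y')\Lambda_w\|/\sigma_1^2\le C\rho(w). \tag{A2}$$

Also $f_w(y)-f_w(y')=(y-\kappa y')T_w/(yT_w\mathbf1)$ for a scalar $\kappa$, and

$$\|y-y'\|_1\le\|y-\kappa y'\|_1+|1-\kappa|\le2\|y-\kappa y'\|_1.$$

Therefore

$$\|f_w(y)-f_w(y')\|\ge c\,\rho_*(w)\|y-y'\|. \tag{A3}$$

For nonempty $w$, the Hilbert diameter of $f_w(\Delta)$ is the largest log cross-ratio of $T_w$, which is $\asymp\rho(w)$ by (A1). Positive matrices strictly contract this metric [13], so $\rho(w)\le C\tau^{|w|}$ for some $\tau<1$.

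**Distortion is quadratic.** For both kinds of features, $\Pr_\theta(G_0\mid X_{:0},R)=Y$. For topologies this holds because $\Pr_\theta(G_0\mid X_{-t:0},R)$ lies in $f_{X_{-t:0}}(\Delta)$, which shrinks to $Y$.

Put $\hat y_\theta(r)=\mathbb E_\theta[Y\mid R=r]$, chosen arbitrarily in $\Delta$ if $r$ has probability zero. The distortion is the expected relative entropy between the futures started from $Y$ and from $\hat y_\theta(R)$. Near $\theta_0$,

$$I_\theta[X_{:0};X_{0:}\mid R]\asymp\mathbb E_\theta\|Y-\hat y_\theta(R)\|^2. \tag{A4}$$

The upper bound follows from data processing, since mixed states stay away from the boundary of $\Delta$. The lower bound follows from Pinsker's inequality on a finite block whose $n$ conditional laws are linearly independent.

**Typical words.** By (A1), $\rho(vw)\le C\rho(v)\rho(w)$ and $\rho_*(vw)\ge\rho_*(v)\rho_*(w)$. In an ordered family each $\Lambda_x$ is a scalar or a positive matrix, so $\rho(vw)\asymp\rho(v)\rho(w)$.

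*From now on, for ordered families, $\rho_*$ and $\chi_*$ stand for $\rho$ and $\chi$.*

**Lemma 1.** *Given $\eta>0$, one can choose $U_0$ so that every $\theta\in U_0$ has entropy rate within $\eta$ of $h_\mu$, and $P_\theta$-almost surely there is a finite $\Gamma$ with*

$$\rho_{\theta'}(X_{-i:0})\le\Gamma e^{-(\chi-\eta)i},\qquad\rho_{*,\theta'}(X_{-i:0})\ge\Gamma^{-1}e^{-(\chi_*+\eta)i}$$

*for all $i\ge0$ and all $\theta'\in U_0$.*

*Proof.* The entropy rate is continuous because $0\le H_\theta[X_{0:j}]-jh_\mu(\theta)\le\log n$.

Choose $N$ so large that the length-$N$ averages defining $\chi$ and $\chi_*$ are within $\eta/4$ of their limits, and the multiplicativity constants above contribute less than $\eta/4$ per symbol. Shrink $U_0$ so that the probabilities and the values of $\log\rho$ and $\log\rho_*$ of all $N$-blocks are nearly constant on it. Cut the past into $N$-blocks and apply the ergodic theorem to their frequencies, which is valid because the process is mixing. ∎

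## B. Separating pasts by varying the generator

First, every emission family is separating. Take $e_i(x)\propto e^{i\psi_x}$, where $i$ is the state index and the real numbers $\psi_x$ are far apart. For $y\in f_x(\Delta)$,

$$\log(y_j/y_i)=(j-i)\psi_x+c_{ij}+O(1),$$

where $c_{ij}$ does not depend on $x$ and the $O(1)$ depends only on $M$. So for $a\ne b$, $y\in f_a(\Delta)$, and $y'\in f_b(\Delta)$, all coordinates of $y\wedge y'$ are nonzero and have the same sign. We use this $\theta^*$ for emission families.

**Lemma 2.** *In any family, each compact subset of $\Omega$ has a complex neighborhood on which all the functions $\theta\mapsto Y_\theta(w)$ are holomorphic and uniformly bounded.*

Such extensions are known [14]; we include a short proof.

*Proof.* Suppose the matrix entries lie in $[b_0,1]$. Let $\mathcal K$ be the compact set of complex projective points with $|v_i/v_j|\le2/b_0$ and $|\arg(v_i/v_j)|\le\pi/4$ for all $i,j$.

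For $v\in\mathcal K$, the coordinates of $vT^x$ have moduli between $b_0\cos(\pi/8)\sum|v_i|$ and $\sum|v_i|$. They are strictly positive combinations of the $v_i$, so their arguments differ by less than $\pi/4$. Thus $T^x$ maps $\mathcal K$ into its interior. By compactness this persists for nearby complex $\theta$. Finally, $\mathcal K$ contains the uniform vector, and $|v_i/\sum_jv_j|\le2$ on $\mathcal K$. ∎

**Lemma 3.** *In a separating family there is $\gamma>0$ such that, for all words $u,v,v'$, symbols $a\ne b$, and $\delta>0$,*

$$\operatorname{vol}\big\{\theta\in U_0:\|Y_\theta(vau)-Y_\theta(v'bu)\|\le\delta\rho_{*,\theta}(u)\big\}\le C\delta^\gamma.$$

*Proof.* Let $\mathcal C$ be the convex hull of $U_0\cup\{\theta^*\}$. We construct a function $g$, holomorphic and bounded by $C$ on a fixed complex neighborhood of $\mathcal C$, such that

$$|g(\theta^*)|\ge c,\qquad\|Y_\theta(vau)-Y_\theta(v'bu)\|\ge c\,|g(\theta)|\,\rho_{*,\theta}(u)\quad(\theta\in U_0).$$

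In general, take the coordinate of $Y_\theta(va)-Y_\theta(v'b)$ that has largest modulus at $\theta^*$. Separation, Lemma 2, and (A3) give the required properties.

For an ordered family with $n>2$, take instead

$$g=\big(Y_\theta(va)\wedge Y_\theta(v'b)\big)\cdot\nu_u,\qquad\nu_u=\Lambda_u\mathbf1/(\mathbf1^\top\Lambda_u\mathbf1).$$

The $\Lambda_x$ are positive throughout $\Omega$, so the proof of Lemma 2, applied to their transposes, covers $\nu_u$. At $\theta^*$, $g$ is an average of numbers of one sign that are bounded away from zero. The second inequality follows from (A2).

Now apply the classical minimum-modulus argument [15] on each segment $\{\theta^*+r\omega:r\ge0\}\cap\mathcal C$, where $\omega$ is a unit vector. The function $r\mapsto g(\theta^*+r\omega)$ is bounded on a complex neighborhood of fixed width and has modulus at least $c$ at $0$. Map this neighborhood conformally to a disc. Jensen's formula bounds the number of zeros $\zeta_i$ in a smaller disc containing the segment by a uniform $N_0\ge1$. Dividing out these zeros and applying Harnack's inequality gives

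$$|g(\theta^*+r\omega)|\ge c\prod_i|r-\zeta_i|$$

on the segment. Hence $\{r:|g|\le\delta\}$ has length at most $C\delta^{1/N_0}$. Integrating over $\omega$ completes the proof. ∎

## C. Conditioning on what the encoder has learned

Consider a feature with distortion at most $d$. For a large constant $C_0$, set

$$\ell=\lceil C_0\log(1/d)\rceil,\qquad\varepsilon=\ell\sqrt d,\qquad W=X_{-\ell:0}.$$

Cut $U$ into equal cubes of side between $1/(2\ell)$ and $1/\ell$, and let $Q$ be the one containing $\Theta$. Define $K$ as follows.

- For a window feature, $K=(Q,X_{-L:-\ell})$. If $L<\ell$, first raise $L$ to $\ell$. This changes the logarithmic bounds below by $O(\log\ell)$.
- For a topology, $K=(Q,R_{-\ell})$.

Let $\mu_K$ be the conditional density of $\Theta$ given $K$. In both cases $R$ is independent of $\Theta$ given $(K,W)$. By (A1), $\Pr(W=w\mid\Theta=\theta,K)\asymp P_\theta(w)$, and $P_\theta(w)$ varies by a bounded factor on $Q$. Hence

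$$\Pr(\mathrm d\theta,w,r\mid K)\asymp\mu_K(\theta)\,\mathrm d\theta\,\Pr(w,r\mid K),\qquad I[W;K\mid\Theta]\le C. \tag{C1}$$

Since $\|Y-Y_\Theta(W)\|\le C\tau^\ell\le\sqrt d$, Eqs. (A4) and (C1) give

$$\mathbb E\int\|Y_\theta(W)-\hat y_\theta(R)\|^2\mu_K(\theta)\,\mathrm d\theta\le Cd. \tag{C2}$$

For window features, $\log\mu_K$ is $CL$-Lipschitz on $Q$, so $\mu_K\le CL^k$. Put $\delta_L=cL^{-k/\gamma}$ with $c$ small. By Lemma 3, any distinct $w,w'\in\mathcal A^\ell$ with longest common suffix $u$ satisfy

$$\mu_K\big\{\theta:\|Y_\theta(w)-Y_\theta(w')\|\le\delta_L\rho_{*,\theta}(u)\big\}\le\tfrac14. \tag{C3}$$

## D. Scaling for window features: proof of Theorem 1

**Part (a), and the first claim of (c).** Say that $w\in\mathcal A^\ell$ *fits* $(K,r)$ if

$$\mu_K\{\theta:\|Y_\theta(w)-\hat y_\theta(r)\|\le\varepsilon\}>\tfrac23.$$

By (C2), $W$ fits $(K,R)$ with probability $1-O(\ell^{-2})$. Two distinct fitting words have mixed states within $2\varepsilon$ on a set of $\mu_K$-measure above $1/3$. By (C3), their longest common suffix $u$ satisfies $\delta_L\rho_{*,\theta}(u)<2\varepsilon$ for some $\theta\in U$.

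Let

$$j=\Big\lfloor\frac{\log(\delta_L/(\ell\varepsilon))}{\chi_*+\eta}\Big\rfloor\le\ell,$$

and suppose $j\ge1$. If $W$ fits and $\Gamma<\ell/2$, Lemma 1 shows that every fitting word ends in $X_{-j:0}$. So $(K,R)$ determines $X_{-j:0}$ with error probability tending to zero, uniformly over features. Fano's inequality and (C1) give

$$H[R\mid\Theta]\ge I[X_{-j:0};R\mid\Theta,K]\ge H[X_{-j:0}\mid\Theta]-o(\ell)\ge(h_\mu-\eta)j-o(\ell).$$

The final bound is trivial if $j\le0$. Substituting the value of $j$ proves the claim.

**Part (b).** Let $\operatorname{diam}(u)$ be the maximum over $\theta\in U$ of the Hilbert diameter of $f_u(\Delta)$. Let $R$ be the shortest suffix $u$ of the past with $\operatorname{diam}(u)\le c\sqrt d$. Its length is $O(\log\frac1d)$. By (A4), its distortion is at most $d$ for every $\theta\in U$.

Since $\operatorname{diam}(ux)\le\operatorname{diam}(u)$, the next context is a suffix of $ux$ and is determined by it. The tree is therefore a topology.

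Put $j=\lceil\log(\ell/\sqrt d)/(\chi-\eta)\rceil\le\ell$. By Lemma 1, the context has length at most $j$ with probability tending to one. Also $I[\Theta;X_{-j:0}]\le H[Q]+C=O(\log\ell)$ by (A1). Hence

$$H[R]\le H[X_{-j:0}]+o(\ell)\le(h_\mu+\eta)j+o(\ell).$$

**Part (c), number of features.** We use the stopping sets of quantization theory [9]. Put $V(w)=P(w)\rho(w)^2$ at $\theta_0$. Then

$$V(vw)\asymp V(v)V(w),\qquad c^{|w|}\le V(w)\le C\tau^{2|w|}P(w).$$

The limit in Eq. (3) therefore exists and is continuous and strictly decreasing in $q$. It is positive at $0$ and negative at $1$, so it has a unique root. At the root, approximate multiplicativity gives $\sum_{|w|=j}V(w)^q\asymp1$.

For small $\beta$, let $\mathcal T_\beta$ consist of the shortest suffixes $u$ with $V(u)\le\beta$. They have length $O(\log\frac1\beta)$ and satisfy $V(u)\asymp\beta$. Grouping long words by their suffix in $\mathcal T_\beta$ gives $\sum_{u\in\mathcal T_\beta}V(u)^q\asymp1$, so

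$$|\mathcal T_\beta|\asymp\beta^{-q}.$$

Shrink $U_0$ so that, on words of these lengths, $P_\theta$ and $\rho_\theta^2$ each differ from their values at $\theta_0$ by a factor at most $C\beta^{-\eta/2}$. This is possible by (A1) and its analogue for $\Lambda_w$.

By (A2) and (A4), the tree $\mathcal T_\beta$ has distortion at most

$$C\sum_uP_\theta(u)\rho_\theta(u)^2\le C\beta^{1-q-\eta}.$$

Setting the right side equal to $d$ gives the upper bound.

For the lower bound we may assume $|\mathcal F|\le d^{-s}$. Choose $\beta\asymp|\mathcal F|^{-1/q}$ with $|\mathcal T_\beta|\ge2|\mathcal F|$. For large $C_0$, the words of $\mathcal T_\beta$ have length at most $\ell$. Given $K$, define

$$\operatorname{err}(u)=\min_{w,r}\int\|Y_\theta(w)-\hat y_\theta(r)\|^2\mu_K(\theta)\,\mathrm d\theta,$$

where $r\in\mathcal F$ and $w\in\mathcal A^\ell$ ends in $u$. By (C2),

$$\mathbb E\sum_{u\in\mathcal T_\beta}\Pr(W\text{ ends in }u\mid K)\operatorname{err}(u)\le Cd. \tag{D1}$$

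There are at least $|\mathcal T_\beta|/4$ disjoint pairs $u,u'$ that share a minimizing $r$. Neither member of a pair is a suffix of the other. So the longest common suffix $v$ of their minimizing words is a suffix of both, and $\rho(v)\ge c\max(\rho(u),\rho(u'))$. The triangle inequality and (C3) give

$$\operatorname{err}(u)+\operatorname{err}(u')\ge c\,\delta_L^2\min_{\theta\in U}\rho_\theta(v)^2.$$

Each pair thus contributes at least $c\,\delta_L^2\beta^\eta\min(V(u),V(u'))$ to the sum in (D1). It follows that $d\ge c\,\delta_L^2\beta^{1-q+\eta}$, and hence

$$|\mathcal F|\ge c\,(\delta_L^2/d)^{q/(1-q+\eta)}.\qquad∎$$

## E. The tangent bound: proof of Theorem 2

We need an elementary version of the classical random-simplex inequalities.

**Lemma 4.** *A measure $\nu$ on $\mathbb R^k$ with finite mass $\alpha$ and density at most $A$ satisfies*

$$\alpha^{k+1}\le(k+1)2^kA\int|\det(v_1,\dots,v_k)|\,\mathrm d\nu^{\otimes k}.$$

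*Proof.* Among $k+1$ vectors in general position, choose $k$ whose determinant has largest modulus. By Cramer's rule, the remaining vector lies in $\{\sum c_iv_i:|c_i|\le1\}$. This set has $\nu$-measure at most $2^kA|\det(v_1,\dots,v_k)|$. Sum over the $k+1$ choices. ∎

The functions $Y_\theta(X_{-i:0})$ converge uniformly at rate $\tau^i$, and by Lemma 2 their second derivatives are uniformly bounded. Their gradients therefore converge at rate $\tau^{i/2}$. So $J$ is well defined and, for large $C_0$, lies within $\varepsilon$ of

$$J_\Theta(W)=(Y_\Theta(W),\nabla Y^1_\Theta(W)).$$

Put $Z_\theta(w)=[J_\theta(w)]_\varepsilon$ and $Z=Z_\Theta(W)$. Changing the mesh from $\varepsilon$ to $\sqrt d$ changes entropy by $O(\log\ell)$. It therefore suffices to prove $H[R]\ge H[Z\mid\Theta]-O(\log\ell)$.

**Step 1: words with many different gradients can share a state only on a small parameter set.** Fix $K$ and $R=r$. Let $p(w)=\Pr(W=w\mid K,R=r)$, and let $p_\theta$ be the law of $Z_\theta(w)$ under $p$. Call $w$ *exceptional at $\theta$* if

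$$\|Y_\theta(w)-\hat y_\theta(r)\|\le\varepsilon\quad\text{and}\quad\mu_K(\theta)\,p_\theta(Z_\theta(w))\le\zeta:=\ell^{-3k-4}.$$

Let $\alpha(\theta)$ be the $p$-mass of these words.

Draw $w_0,\dots,w_k$ from $p$ and $\xi_1,\dots,\xi_k$ uniformly from $[-1,1]^k$, all independently. Define $\Phi:U\to\mathbb R^k$ by

$$\Phi_i(\theta)=Y^1_\theta(w_i)-Y^1_\theta(w_0)+\varepsilon\,\xi_i\cdot(\theta-\theta_0).$$

Let $E$ be the set of $\theta$ at which all $k+1$ words are exceptional.

Fix $w_0$ and a $\theta$ with $\mu_K(\theta)>0$. Exceptional words whose gradients lie in a given cube of side $2\varepsilon$ occupy a bounded number of $Z$-cells, each of mass at most $\zeta/\mu_K(\theta)$. So the law of $\nabla\Phi_i(\theta)$, restricted to exceptional $w_i$, has mass $\alpha(\theta)$ and density at most $C\zeta\varepsilon^{-k}/\mu_K(\theta)$. Apply Lemma 4, then sum over exceptional $w_0$ with weights $p(w_0)$:

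$$\mu_K(\theta)\,\alpha(\theta)^{k+2}\le C\zeta\varepsilon^{-k}\,\mathbb E\big[|\det D\Phi(\theta)|\,\mathbf 1_E(\theta)\big]. \tag{E1}$$

On $E$ we have $\|\Phi\|\le C\varepsilon$. The family is affine, so after clearing denominators each equation $\Phi_i=\text{const}$ has degree at most $2\ell+1$. By Bézout's theorem, each value of $\Phi$ has at most $(2\ell+1)^k$ preimages with nonzero Jacobian. The area formula gives

$$\int_E|\det D\Phi|\,\mathrm d\theta\le C\ell^k\varepsilon^k.$$

Integrating (E1) and using Jensen's inequality,

$$\int\alpha\,\mu_K\,\mathrm d\theta\le(C\zeta\ell^k)^{1/(k+2)}\le C\ell^{-2}. \tag{E2}$$

**Step 2: entropies.** Let $S=-\log[\mu_K(\Theta)\,p_\Theta(Z)]$. Equations (C1), (C2), and (E2) give

$$\Pr\big(S\ge(3k+4)\log\ell\big)\le C\ell^{-2}.$$

There are at most $e^{C\ell}$ cells. Summing $\mu_K(\theta)p_\theta(z)$ over the $(\theta,z)$ where it is below $e^{-x}$, and using (C1), gives $\Pr(S>x)\le e^{C\ell-x}$. Together these bounds imply $\mathbb ES\le C\log\ell$.

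Conditional entropy is at most cross-entropy, and $I[\Theta;K]=\mathbb E\log\mu_K(\Theta)+\log\operatorname{vol}U$. Therefore

$$H[Z\mid\Theta,K,R]\le-\mathbb E\log p_\Theta(Z)\le I[\Theta;K]+O(\log\ell).$$

By stationarity,

$$I[\Theta;K]\le I[\Theta;R_{-\ell}]+H[Q]=I[\Theta;R]+O(\log\ell).$$

By (C1), $H[Z\mid\Theta,K]\ge H[Z\mid\Theta]-C$. Combining these three estimates,

$$\begin{aligned}H[R]&=I[\Theta;R]+H[R\mid\Theta]\\&\ge I[\Theta;R]+H[Z\mid\Theta,K]-H[Z\mid\Theta,K,R]\\&\ge H[Z\mid\Theta]-O(\log\ell).\qquad∎\end{aligned}$$

## F. Two hidden states: proof of Theorem 3

We show that $J$ reveals the recent past. The threshold $1/2$ arises as in the transversality argument of Falconer and Solomyak [16].

The log-odds $z=\log(Y^1/Y^2)$ stays in a bounded interval and updates by $z\mapsto F(z)+\psi_x$, where

$$F(z)=\log\frac{e^zM_{11}+M_{21}}{e^zM_{12}+M_{22}},\qquad\psi_x=\log\frac{e_1(x)}{e_2(x)}.$$

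By hypothesis,

$$\tau_M:=\sup|F'|=\tanh\Big(\tfrac14\Big|\log\frac{M_{11}M_{22}}{M_{12}M_{21}}\Big|\Big)<\tfrac12.$$

Fix $\theta\in U_0$. Take two pasts whose longest common suffix $u$ is preceded by symbols $a\ne b$. Choose a parameter direction along which $\dot\psi_a=1$, $\dot\psi_b=-1$, and all other $\dot\psi_x$ vanish.

Such a direction exists with uniformly bounded length. Indeed, set $\dot e_2=e_2g$ and $\dot e_1=e_1(g+\dot\psi)$. Normalization requires $\sum e_2g=0$ and $\sum e_1g=-\sum e_1\dot\psi$. These equations are independent because nondegeneracy gives $e_1\ne e_2$.

Along this direction $\dot z\mapsto F'(z)\dot z+\dot\psi_x$, so $|\dot z|\le1/(1-\tau_M)$. Let $z_i,z_i'$ be the two log-odds after $i$ symbols of $u$, and put $D_i=z_i-z_i'$. Then

$$\dot D_0\ge2-\frac{2\tau_M}{1-\tau_M}>0.$$

The log-odds map of a matrix $T$ has derivative

$$\frac{e^z\det T}{(e^zT_{11}+T_{21})(e^zT_{12}+T_{22})}.$$

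By (A1), $\Pi_i=\prod_{r<i}F'(z_r)$ therefore satisfies $|\Pi_i|\asymp\rho_\theta(u_1\cdots u_i)$. The mean value theorem likewise gives $|D_i|\asymp|\Pi_i||D_0|$.

Next, $\dot D_{i+1}=F'(z_i)\dot D_i+O(|D_i|)$, and $|F'(z_i)|\ge c$ because $\det M\ne0$. Dividing by $\Pi_{i+1}$ and summing,

$$\dot D_i/\Pi_i=\dot D_0+O(i|D_0|).$$

At $i=|u|$ this gives $|\dot D_i|+Ci|D_i|\ge c\rho_\theta(u)$. Since $(z,\nabla z)$ is a Lipschitz function of $J$ on its range, the two tangent mixed states satisfy

$$\|J-J'\|\ge\frac{c\,\rho_\theta(u)}{|u|+1}.$$

Put

$$j=\Big\lfloor\frac{\log(1/(\ell^2\sqrt d))}{\chi+\eta}\Big\rfloor\le\ell.$$

If $\Gamma\le c'\ell$ for a small constant $c'$, Lemma 1 shows that every past in the same cell $[J]_{\sqrt d}$ as the true past ends in $X_{-j:0}$. This event has probability tending to one. Fano's inequality gives

$$H\big[[J]_{\sqrt d}\,\big|\,\Theta\big]\ge(h_\mu-\eta)j-o(\ell),$$

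and Theorem 2 completes the proof. ∎
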